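# Optimal Multi-Attribute Verification at Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted multi-attribute good-arm identification, a learner certifies as many arms as possible under a hard cost budget and a family-wise error level $\delta$. Xue et al. (2026) determined the limiting optimal coverage in the Gaussian model for budgets $bL$, where $L=\log(1/\delta)$ and $b$ avoids finitely many critical values. We remove this restriction and find the sharp rate. For almost every instance, we determine the optimal coverage uniformly over all budgets. We propose DA-GAI, whose largest loss of expected coverage over all budgets is $(C^*+o(1))\log L/\sqrt L$ with $C^*$ explicit. A matching converse shows that both the rate and the constant are optimal. The same loss does not tend to zero for the earlier algorithm BMA-GAI. When arms have tied complexities, we identify the optimal coverage at critical budgets with the value of a stochastic knapsack problem, and prove that no learner has vanishing loss on all such instances.

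## 1 Introduction

A system that verifies language-model answers must divide a limited budget among many candidates and several verifiers of unequal cost. Xue et al. (2026) model each candidate as an arm with several noisy attributes, all of which must exceed their thresholds. They show that certifying $\ell$ arms costs $T_\ell L$ to first order, where $T_\ell$ is the total complexity of the $\ell$ cheapest good arms. Their algorithm BMA-GAI has asymptotically optimal coverage at budget $bL$ for each fixed $b\notin\{T_1,T_2,\ldots\}$.

Away from the excluded values, coverage is insensitive to the budget, so wasting $o(L)$ has no effect in the limit. Near them, any cost spent on the wrong arm or on surplus evidence lowers the chance of one more certification. We therefore ask: *what is the optimal coverage at an arbitrary budget, and how closely can a learner approach it without knowing the means?*

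We answer both parts in the Gaussian model, where the optimality theorem of Xue et al. is stated. Our contributions are as follows.

- We determine the optimal expected coverage, uniformly in the budget, on almost every instance. At the critical budget $T_\ell L$ it tends to $\ell-\tfrac12$.

- We develop DA-GAI (deadline-aware good-arm identification). It certifies $\ell$ arms with probability $p$ at budget
$$T_\ell L+\Phi^{-1}(p)\sqrt{V_\ell L}+\left(\kappa_\ell-\tfrac12T_\ell\right)\log L+o(\log L),$$
with $V_\ell$ and $\kappa_\ell$ explicit. The negative term comes from a certificate that exploits the hard budget and needs less than $\log(1/\delta)$ evidence per attribute.

- We prove a converse for all three terms. It gives the exact constant in the optimal coverage regret, which has order $\log L/\sqrt L$. We also show that BMA-GAI has regret bounded away from zero.

- We compute the limiting optimal coverage at critical budgets for every instance, including those with ties. We show that some ties make vanishing regret impossible.

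## 2 Related Work

**Good-arm identification.** Kano et al. (2019) introduced good-arm identification, and Degenne and Koolen (2019) gave first-order optimal methods for problems with several correct answers. Recent work includes nearly tight bounds for finding one good arm (Li and Cheung, 2026) and first-order optimal expected times to each successive detection (Xing and Fellouris, 2026). These results concern expected sample sizes. To our knowledge, the best result on coverage under a hard budget is that of Xue et al. (2026). We use their model, their complexity $T_\ell$ and their anytime certificate, and we adapt their comparison with a budget-free process.

**Higher-order asymptotics of testing.** Square-root and logarithmic corrections for fixed-sample tests go back to Strassen (1962). Li and Tan (2020) and Pan, Li and Tan (2021) obtain square-root terms for single-stream tests that must stop by a deadline with a given probability. Deep and Agrawal (2026) prove a central limit theorem for the stopping time of a nonparametric test. Normal approximations for passage times are classical (Siegmund, 1985). In our problem many streams share one deadline, and the learner must also discover which streams to test. We show that the logarithmic gain of a fixed-sample test is available on all certified streams at once.

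**Exploration costs and stochastic knapsacks.** Our bound on the cost of learning adapts the change-of-measure argument of Lai and Robbins (1985) and Graves and Lai (1997). Our screening stage follows the estimate, test and fall back pattern of Lattimore and Szepesvári (2017). The recursion for tied arms is an adaptive knapsack problem with a target, as in İlhan, Iravani and Daskin (2011). The impossibility proof for ties borrows the integration device of Bahadur (1964).

## 3 Preliminaries

**Budgeted bandit interaction.** There are $Q$ arms and $M$ attributes, and $D=QM$. Attribute $m$ has a known cost $c_m\in[c_{\min},c_{\max}]$, where $c_{\min}>0$, and a known threshold $\xi_m\in(0,1)$. For a pair $i=(q,m)$, write $c_i=c_m$ and $\xi_i=\xi_m$. The $n$th draw of $i$ costs $c_i$ and reveals $X_{i,n}\sim\mathcal N(\mu_i,1)$. All these variables are independent, and we call $(X_{i,n})_{n\ge1}$ the *stream* of $i$.

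An *instance* is a matrix $\mu\in[0,1]^{Q\times M}$ whose gaps $\Delta_i=\mu_i-\xi_i$ are nonzero. An arm is *good* if all its gaps are positive. Let $\mathcal G$ be the set of good arms and $G=|\mathcal G|$. We take $\delta\le e^{-e}$ and write
$$L=\log(1/\delta),\qquad g=\log L,\qquad \Lambda=L-g/2 .$$
Asymptotic notation refers to $\delta\downarrow0$. Constants may depend on the instance, but not on the budget. The standard normal distribution function is $\Phi$.

**Coverage and regret.** Let $\Pi_\delta(B)$ be the class of policies that, on every instance, spend at most $B$ and return a set $\widehat S$ with $\mathbb P(\widehat S\subseteq\mathcal G)\ge1-\delta$. The optimal coverage is
$$\mathrm{OPT}_\delta(B;\mu)=\sup_{\pi\in\Pi_\delta(B)}\mathbb E_{\mu,\pi}|\widehat S| .$$
This supremum allows policies tuned to $\mu$. A *learner* is a family of policies $\pi_{\delta,B}\in\Pi_\delta(B)$ that is measurable in $B$ and does not depend on $\mu$. Its *coverage regret* is
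$$\mathrm{Reg}_\delta(\mu)=\sup_{B>0}\Big(\mathrm{OPT}_\delta(B;\mu)-\mathbb E_{\mu,\pi_{\delta,B}}|\widehat S|\Big).$$

**Complexity and dispersion.** For $z\in\mathbb R^M$, let $H(z)=\sum_m2c_m/(z_m-\xi_m)^2$ if $z_m>\xi_m$ for all $m$, and $H(z)=\infty$ otherwise. Put $h_q=H(\mu_q)$. For a good arm, put
$$h_{q,m}=\frac{2c_m}{\Delta_{q,m}^2},\qquad v_q=2\sum_mh_{q,m}^2 .$$
Let $h_{(1)}\le\dots\le h_{(G)}$ be the ordered complexities of the good arms, and let $T_\ell=h_{(1)}+\dots+h_{(\ell)}$. Note that $h_q\ge2c_{\min}$.

An instance is *regular* if all means are below $1$ and the good arms have distinct complexities. Lebesgue-almost every instance is regular. A learner is *efficient* if $\mathrm{Reg}_\delta(\mu)\le L^{-1/2+o(1)}$ for every regular $\mu$. Like consistency in Lai and Robbins (1985), this condition excludes learners that simply guess the instance.

## 4 Algorithm

DA-GAI first screens the arms to obtain an ordered list. It then scans the list one stream at a time and leaves through one of two exits. Define
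$$R_i(n)=\sum_{k\le n}(X_{i,k}-\xi_i),\qquad \tau_i(y)=\inf\{n\ge1:R_i(n)\ge\sqrt{2yn}\}.$$
The parameters are
$$n_1=\lceil\sqrt g\rceil,\quad n_2=\lceil g^2\rceil,\quad E_0=Dc_{\max}n_2,\quad J=Q^22^Q\Big(1+\frac{g^4+E_0}{c_{\min}}\Big).$$
Define $a$ and $\beta$ by $\Phi(-\sqrt{2a})=\delta/(2J)$ and $\mathbb P(\chi^2_M>\beta)=L^{-1/2}n_2^{-M}$, and put $a^-=\max\{a-g^3,0\}$. The Gaussian and chi-square tail expansions give
$$a=\Lambda+O(\log g),\qquad \beta=(1+o(1))g. \tag{1}$$

> **Algorithm 1: DA-GAI**
>
> 1. **Screen** the arms as described below. If the budget runs out, return $\varnothing$.
> 2. **Scan.** For each listed arm $q$ in turn, and for $m=1,\dots,M$, read stream $(q,m)$ from its beginning up to index $\tau_{q,m}(a)$. Observations stored during screening are read at no cost. The arm is *complete* once all $M$ streams have been read this far. Its *alarm* rings when index $\tau_{q,M}(a^-)$ of its last stream is read.
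> 3. **Deadline exit.** If an alarm rings with at most $g^4$ budget left, keep reading that stream until the arm is complete or the next draw is unaffordable. Return all complete arms.
> 4. **Confirmation exit.** If the deadline exit has not been taken, stop the scan when the list is exhausted or the next draw would leave less than $g^2$ budget. Take the complete arms in order, and extend each of their streams until its count $n$ satisfies
> $$R_i(n)\ge\sqrt{2n\log(4Dn^2/\delta)}. \tag{2}$$
> Return the arms for which this finishes within the budget.

**Screening.** Let $\widehat\mu_q$ be the current vector of empirical means of arm $q$, and let $N_{q,m}$ be its current counts. Define
$$\mathcal K(h)=\{\lambda\in[0,1]^M:H(\lambda)\le h\},\qquad \Gamma(w,z,h)=\min_{\lambda\in\mathcal K(h)}\sum_m\frac{w_m}{c_m}(z_m-\lambda_m)^2,$$
with $\min\varnothing=\infty$. Once every attribute of $q$ has $n_2$ draws, set $\widehat h_q=H(\widehat\mu_q-\sqrt{\beta/n_2}\,\mathbf 1)$. Ties below are broken by a fixed rule.

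*(i) Shortlist.* Draw every pair $n_1$ times and sort the arms by increasing $H(\widehat\mu_q)$. Let $\mathcal A$ be the shortest nonempty initial segment whose values sum to at least $B/L-c_{\min}/2$. If there is none, let $\mathcal A=[Q]$.

*(ii) Budget check.* Bring every pair of $\mathcal A$ to $n_2$ draws, and put $\widehat h=\max_{q\in\mathcal A}\widehat h_q$. If $\widehat h=\infty$ or $B/L>\sum_{q\in\mathcal A}\widehat h_q+c_{\min}$, go to (iv).

*(iii) Dismissal.* For each $q\notin\mathcal A$, fix a probability vector $w$ maximizing $\Gamma(w,\widehat\mu_q,\widehat h)$. For $s=1,\dots,n_2$, bring each $N_{q,m}$ up to $\min\{n_2,\lceil sw_m/c_m\rceil\}$ if it is smaller. Stop and dismiss $q$ as soon as
$$\min_{\lambda\in\mathcal K(\widehat h)}\sum_mN_{q,m}(\widehat\mu_{q,m}-\lambda_m)^2>\beta. \tag{3}$$
If every $q\notin\mathcal A$ is dismissed, list the arms of $\mathcal A$ by increasing $\widehat h_q$. Otherwise go to (iv).

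*(iv) Fallback.* Bring every pair to $n_2$ draws, and list the arms with $\widehat h_q<\infty$ by increasing $\widehat h_q$.

Screening draws each pair at most $n_2$ times, so it costs at most $E_0=O(g^2)$.

**Certification at the deadline.** Inequality (2) is the anytime certificate of Xue et al. The deadline exit uses the lower level $a$, which is below $L$ for small $\delta$. This is valid because the exit occurs only when the total cost is close to $B$. The other streams then confine the passage time of any given stream to $O(g^4)$ values, and the union bound needs to cover only those values.

## 5 Theoretical Guarantees

**Proposition 1 (Reliability and feasibility).** *DA-GAI belongs to $\Pi_\delta(B)$ for all $B>0$ and $\delta\le e^{-e}$. This remains true if screening is omitted and the arms are scanned in any order, even an adaptive one.*

For a regular instance and $1\le\ell\le G$, let $S_\ell$ be the set of the $\ell$ cheapest good arms. For $q\notin S_\ell$, define
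$$\rho_{q,\ell}=\min\Big\{\rho\ge0:\ H\big((\min\{\mu_{q,m}+\rho\sqrt{c_m},1\})_{m}\big)\le h_{(\ell)}\Big\}.$$
This measures how far arm $q$ is from competing with $S_\ell$. It is positive and finite, because $H(\mathbf 1)<h_{(\ell)}<h_q$. Set
$$V_\ell=\sum_{q\in S_\ell}v_q,\qquad \kappa_\ell=\sum_{q\notin S_\ell}\rho_{q,\ell}^{-2},\qquad F_\ell(B)=\Phi\Big(\frac{B-T_\ell\Lambda}{\sqrt{V_\ell L}}\Big).$$

**Theorem 1 (Achievable coverage at every budget).** *Let $\mu$ be regular and $1\le\ell\le G$. Uniformly in $B>0$, DA-GAI satisfies*
$$\mathbb P_\mu(S_\ell\subseteq\widehat S)\ge F_\ell(B-\kappa_\ell g)-o(g/\sqrt L).$$
*If screening is omitted and the good arms are listed in their true order, the lower bound becomes $F_\ell(B)-O(\log g/\sqrt L)$.*

Thus not knowing the instance costs $\kappa_\ell\log L$ units of budget. The next theorem shows that both bounds are tight.

**Theorem 2 (Coverage limits at every budget).** *Let $\mu$ be regular and $1\le\ell\le G$. Uniformly in $B>0$:*

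*(a)* $\displaystyle\sup_{\pi\in\Pi_\delta(B)}\mathbb P_{\mu,\pi}(|\widehat S|\ge\ell)\le F_\ell(B)+O(1/\sqrt L)$.

*(b) Every efficient learner satisfies* $\mathbb P_\mu(|\widehat S|\ge\ell)\le F_\ell(B-\kappa_\ell g)+o(g/\sqrt L)$.

Together, the two theorems give the main optimality statement.

**Corollary 1 (Sharp optimality).** *Let $\mu$ be regular with $G\ge1$. Uniformly in $B>0$,*
$$\mathrm{OPT}_\delta(B;\mu)=\sum_{\ell=1}^GF_\ell(B)+O\Big(\frac{\log\log L}{\sqrt L}\Big).$$
*DA-GAI is efficient, and its regret satisfies*
$$\lim_{\delta\downarrow0}\frac{\sqrt L}{\log L}\,\mathrm{Reg}_\delta(\mu)=C^*(\mu):=\max_{1\le\ell\le G}\frac{\kappa_\ell}{\sqrt{2\pi V_\ell}} .$$
*For every efficient learner, the corresponding lower limit is at least $C^*(\mu)$.*

If $Q\ge2$, then $C^*(\mu)>0$, so no learner has regret $o(\log L/\sqrt L)$ on all regular instances. Solving $F_\ell(B-\kappa_\ell g)=p$ for fixed $p\in(0,1)$ gives the three-term budget in the introduction. The earlier algorithm does not attain even the second term.

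**Proposition 2 (Regret of BMA-GAI).** *If $\mu$ is regular, $Q\ge2$ and $G\ge1$, then BMA-GAI has $\liminf_{\delta\downarrow0}\mathrm{Reg}_\delta(\mu)>0$.*

We finally allow ties. For any instance and $1\le\ell\le G$, put
$$I^-=\{q:h_q<h_{(\ell)}\},\qquad I^==\{q:h_q=h_{(\ell)}\},\qquad r=\ell-|I^-|\ge1 .$$
Let $\zeta_q\sim\mathcal N(0,v_q)$, $q\in\mathcal G$, be independent. Define
$$\psi_0(x,I)=\mathbf 1\{x\ge0\},\qquad \psi_k(x,I)=\max_{q\in I}\mathbb E\,\psi_{k-1}(x-\zeta_q,I\setminus\{q\}), \tag{4}$$
and $\Psi_\ell(x)=\mathbb E\,\psi_r\big(x-\sum_{q\in I^-}\zeta_q,\ I^=\big)$.

**Theorem 3 (Arbitrary instances).** *Let $\mu$ be any instance with $G\ge1$, and let $B=B_\delta$.*

*(a) If $(B-T_\ell L)/\sqrt L\to x\in\mathbb R$, then $\mathrm{OPT}_\delta(B;\mu)\to\ell-1+\Psi_\ell(x)$.*

*(b) Suppose $\min_\ell|B-T_\ell L|/\sqrt L\to\infty$, and let $K=\#\{1\le\ell\le G:T_\ell L<B\}$. Then $\mathrm{OPT}_\delta(B;\mu)-K\to0$, and with probability tending to one DA-GAI returns exactly $K$ arms, all good.*

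*(c) If good arms with equal $h_q$ also have equal $v_q$, then DA-GAI has $\mathrm{Reg}_\delta(\mu)\to0$.*

*(d) If $Q,M\ge2$, no learner has $\mathrm{Reg}_\delta\to0$ on every instance.*

Part (b) recovers the optimal coverage in Corollary 1 of Xue et al., and part (a) settles every case that they exclude. Part (c) covers duplicated arms and all instances with $M=1$.

With unequal dispersions, the best choice of a last arm is one of low variance when the budget is slightly generous, and one of high variance when it is slightly short. Part (d) holds because a learner cannot afford to find out which case it is in.

## 6 Conclusion and Future Work

We determined the optimal coverage at every budget, including the critical ones, and found the exact cost of learning on almost every instance. The results are asymptotic for a fixed instance, and we have not tuned the constants or run experiments.

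The deadline certificate uses independent Gaussian streams and is issued only at termination. The achievability theorem of Xue et al. also covers conditionally sub-Gaussian feedback and anytime output. Extending the sharp theory to Bernoulli verifiers remains open, as does the best attainable regret under ties with unequal dispersions.

## References

- R. R. Bahadur (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.*
- V. Deep and S. Agrawal (2026). Beyond first-order asymptotics in sequential mean testing. arXiv:2606.04520.
- R. Degenne and W. M. Koolen (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- T. L. Graves and T. L. Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
- T. İlhan, S. M. R. Iravani and M. S. Daskin (2011). The adaptive knapsack problem with stochastic rewards. *Oper. Res.*
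- H. Kano et al. (2019). Good arm identification via bandit feedback. *Machine Learning*.
- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- T. Lattimore and C. Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Y. Li and V. Y. F. Tan (2020). Second-order asymptotics of sequential hypothesis testing. arXiv:2001.04598.
- Z. Li and W. C. Cheung (2026). Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.
- J. Pan, Y. Li and V. Y. F. Tan (2021). Asymptotics of sequential composite hypothesis testing under probabilistic constraints. arXiv:2106.00896.
- D. Siegmund (1985). *Sequential Analysis*. Springer.
- M. Sion (1958). On general minimax theorems. *Pacific J. Math.*
- V. Strassen (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. Information Theory*.
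- Y. Xing and G. Fellouris (2026). Active sequential signal detection with asynchronous decisions. arXiv:2604.04755.
- B. Xue, J. Cheng, S.-H. Lyu, Y. Wan and S. Qiu (2026). Test-time scaling via budgeted multi-attribute verification. arXiv:2609.34322.

## Appendix A: Proofs

Write $U_i(n)=R_i(n)-n\Delta_i$. For $S\subseteq\mathcal G$, put
$$h_S=\sum_{q\in S}h_q,\qquad v_S=\sum_{q\in S}v_q,\qquad W_S(y)=\sum_{i\in S\times[M]}c_i\tau_i(y).$$
From Section A.2 on, $\delta$ is sufficiently small and $y$ denotes any of $a$, $a^-$ and $\Lambda$. In each case $|y-L|\le2g^3$.

### A.1 Proof of Proposition 1

The algorithm never makes an unaffordable draw. For each bad arm, fix one pair with a negative gap. For such a pair, (2) holds at a given $n$ with probability at most $\delta/(4Dn^2)$. So the confirmation exit returns a bad arm with probability at most $\pi^2\delta/24<\delta/2$.

Suppose the deadline exit returns a bad arm, with fixed pair $i$. Let $S$ be the set of arms whose scan has begun, let $q$ be the last of them, and put $j=(q,M)$. There are at most $Q^22^Q$ possible triples $(S,q,i)$.

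Consider the moment of the final alarm if $i\ne j$, and the moment when $q$ is completed if $i=j$. At that moment the total cost lies in $[B-g^4,B]$. Each stream $k\in S\times[M]$ has been read up to index $\sigma_k=\tau_k(a)$, except that $\sigma_j=\tau_j(a^-)$ when $j\ne i$. All other draws were made during screening. Hence
$$B-g^4-E_0\ \le\ c_i\tau_i(a)+\sum_{k\in S\times[M],\,k\ne i}c_k\sigma_k\ \le\ B. \tag{5}$$

For a fixed triple, the sum in (5) is a function of the streams other than $i$. Given those streams, (5) leaves at most $1+(g^4+E_0)/c_{\min}$ possible values of $\tau_i(a)$. Since $\Delta_i<0$, each value $n$ has probability at most
$$\mathbb P(R_i(n)\ge\sqrt{2an})\le\Phi(-\sqrt{2a}).$$
The error probability of the deadline exit is therefore at most $J\Phi(-\sqrt{2a})=\delta/2$. The argument does not depend on how the list was chosen. ∎

### A.2 Proof of Theorem 1

For a pair $i$ of a good arm, put $n_i^*=\lceil2L/\Delta_i^2\rceil\ge2L$. Let $\mathcal D$ be the event that, for all such $i$,
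$$|U_i(n)-U_i(k)|\le\sqrt{6g(n-k)}\qquad\text{for all }0\le k<n\le2n_i^* .$$
There are $O(L^2)$ inequalities, each failing with probability at most $2L^{-3}$. Thus $\mathbb P(\mathcal D^c)=O(1/L)$.

**Lemma 1 (Passage times on typical paths).** *On $\mathcal D$, for each pair $i$ of a good arm:*

*(a)* $c_i\tau_i(y)=h_iL-(2c_i/\Delta_i)U_i(n_i^*)+O(L^{1/3})=h_iL+O(\sqrt{Lg})$.

*(b)* $\tau_i(a)-\tau_i(a^-)=\Theta(g^3)$.

*(c) Inequality (2) holds at some $n$ with $0\le n-\tau_i(a)=O(g)$.*

*Proof.* Drop the index $i$. For $1\le n\le2n^*$ we have $R(n)/\sqrt n=\Delta\sqrt n+O(\sqrt g)$. Therefore $\tau(y)=n^*+O(\sqrt{Lg})$.

For $L\le n\le2n^*$ we have $R(n)>0$ and
$$f(n):=\frac{R(n)^2}{2n}=\frac{n\Delta^2}2+\Delta U(n)+O(g). \tag{6}$$
For $k<n$ in this range, it follows that
$$f(n)-f(k)=(n-k)\Delta^2/2+O\big(\sqrt{g(n-k)}+g\big).$$
Taking $n-k=1$ gives $f(\tau(y))=y+O(g)$. The same estimate then gives (b). It also gives (c), because $\log(4Dn^2/\delta)=a+O(g)$ in this range.

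For (a), evaluate (6) at $\tau(y)$ and use $U(\tau(y))-U(n^*)=O(L^{1/4}g^{3/4})$. ∎

Put $n_0=\lfloor L/4\rfloor$. Let $\mathcal H_i$ be the $\sigma$-field generated by the policy's randomization, all streams other than $i$, and the first $n_0$ observations of $i$.

**Lemma 2 (Distribution of the certification cost).** *Let $S\subseteq\mathcal G$, $i\in S\times[M]$ and $W=W_S(y)$.*

*(a) Uniformly in $w$,* $\ \mathbb P(W\le w)=\Phi\big((w-h_Sy)/\sqrt{v_SL}\big)+O(L^{-1/2})$.

*(b) There is a constant $C$ such that, for every $A\in\mathcal H_i$ and every interval $I$ of length $s$,*
$$\mathbb P(A,\ W\in I)\le C(1+s)\,\mathbb P(A)/\sqrt L+O(1/L).$$

*(c) If $B=h_SL+O(\sqrt L)$, $A_\delta\in\mathcal H_i$ and $\mathbb P(A_\delta,\ W>B)\to0$, then $\mathbb P(A_\delta)\to0$.*

*Proof.* Drop the index $i$, and put $\tau=\tau(y)$, $Y(n)=R(n)-\sqrt{2yn}$ and $k_0=\lceil y/\Delta^2\rceil$. A union bound gives
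$$\mathbb P(\tau\le k_0)\le\sum_{k\le k_0}\Phi(\Delta\sqrt k-\sqrt{2y})=e^{-\Omega(L)}.$$

For $k>k_0$, the increments $\eta_k=Y(k)-Y(k-1)$ are independent Gaussians with variance one and means in $[\Delta/4,\Delta]$. Given $\mathcal H_i$, the variable $Y(k-1)$ is Gaussian with variance at least $L/2$, and it is independent of $\eta_k$. The event $\tau=k$ requires $-\eta_k\le Y(k-1)<0$. Bounding the density of $Y(k-1)$ gives
$$\mathbb P(\tau=k\mid\mathcal H_i)\le\mathbb E|\eta_k|/\sqrt{\pi L}=O(L^{-1/2}),\qquad k>k_0. \tag{7}$$
Given $\mathcal H_i$, the event $W\in I$ allows at most $1+s/c_{\min}$ values of $\tau$. This proves (b).

If $\tau=k$ and $Y(n)<0$ for some $n>k$, then $\eta_{k+1}+\dots+\eta_n<0$. By (7), uniformly in $n$,
$$\mathbb P(\tau\le n,\ Y(n)<0)\le e^{-\Omega(L)}+O(L^{-1/2})\sum_{d\ge1}e^{-d\Delta^2/32}=O(L^{-1/2}). \tag{8}$$
Thus $\mathbb P(\tau\le n)=\Phi(\Delta\sqrt n-\sqrt{2y})+O(L^{-1/2})$. This extends to real $n\ge0$, because the main term changes by $O(L^{-1/2})$ between consecutive integers.

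Write $n=2y(1+u)/\Delta^2$ and $x=u\sqrt{y/2}$. Then
$$c_in=h_iy+xh_i\sqrt{2y},\qquad \Delta\sqrt n-\sqrt{2y}=\frac{2x}{1+\sqrt{1+u}} .$$
For $|u|\le1/2$, the last expression differs from $x$ by $O(x^2/\sqrt L)$, has the sign of $x$, and has modulus at least $|x|/2$. Replacing it by $x$ changes $\Phi$ by $O(x^2e^{-x^2/8}/\sqrt L)=O(L^{-1/2})$. Monotonicity handles $|u|>1/2$.

So $c_i\tau$ is within Kolmogorov distance $O(L^{-1/2})$ of $\mathcal N(h_iy,2h_i^2y)$. Kolmogorov distance is subadditive under independent sums. Replacing $y$ by $L$ in the variance adds $O(g^3/L)$. This proves (a).

For (c), let $n'=\lfloor(B-W+c_i\tau)/c_i\rfloor$. This is a function of the other streams, and $\{W>B\}=\{\tau>n'\}$. The normal approximation for those streams gives $n'=2y/\Delta^2+O_{\mathbb P}(\sqrt L)$. On $\{n'>n_0\}$, define
$$p=\mathbb P(Y(n')<0\mid\mathcal H_i)=\Phi\Big(\frac{\sqrt{2yn'}-n'\Delta-U(n_0)}{\sqrt{n'-n_0}}\Big),$$
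and put $p=0$ elsewhere. The argument of $\Phi$ is bounded in probability, so $\lim_{\varepsilon\downarrow0}\limsup_{\delta\downarrow0}\mathbb P(p<\varepsilon)=0$. Applying (8) conditionally on $n'$ gives
$$\mathbb E[p\mathbf 1_{A_\delta}]\le\mathbb P(A_\delta,\ W>B)+O(L^{-1/2})\to0 .$$
The claim follows from $\mathbb P(A_\delta)\le\mathbb P(p<\varepsilon)+\mathbb E[p\mathbf 1_{A_\delta}]/\varepsilon$. ∎

Let $\mathcal E$ be the event that $\sum_mU_{q,m}(k_m)^2/k_m\le\beta$ for every arm $q$ and every $(k_1,\dots,k_M)\in[n_2]^M$. The choice of $\beta$ gives $\mathbb P(\mathcal E^c)\le Q/\sqrt L$.

**Lemma 3 (Screening).** *Suppose $B\ge c_{\min}L$, so that screening is affordable.*

*(a) For any instance, on $\mathcal E$ the list consists of good arms with complexities $h_{(1)},\dots,h_{(k)}$, in this order, for some $k$. If $k<G$, then $B\le(T_{k+1}-c_{\min}/2)L$.*

*(b) Let $\mu$ be regular, $|B/L-T_\ell|\le c_{\min}/4$ and $\gamma>0$. There is an event $\mathcal T$, determined by the first $n_2$ observations of each stream, with $\mathbb P(\mathcal T^c)=O(g^{-2})$. On $\mathcal T$, screening spends at most $(\kappa_\ell+\gamma)g$ outside $S_\ell$.*

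*Proof.* (a) On $\mathcal E$, every empirical mean of $n_2$ draws is within $\sqrt{\beta/n_2}=o(1)$ of its true value. Hence $\widehat h_q\ge h_q$ whenever $\widehat h_q$ is computed, and $\widehat h_q=h_q+o(1)$ for good arms. If the fallback is used, the claim follows with $k=G$.

Otherwise all arms of $\mathcal A$ are good. On $\mathcal E$, inequality (3) forces $\mu_q\notin\mathcal K(\widehat h)$. So every dismissed arm has $h_q>\widehat h\ge\max_{q'\in\mathcal A}h_{q'}$, and $\mathcal A$ consists of the $k=|\mathcal A|$ cheapest arms. The budget check gives $B/L\le T_k+c_{\min}+o(1)$. The last claim follows from $h_{(k+1)}\ge2c_{\min}$.

(b) Put $h=h_{(\ell)}$. The set $\mathcal K(h)$ is compact and convex, and it is closed under increasing coordinates within $[0,1]^M$. The objective defining $\Gamma$ is continuous, linear in $w$ and convex in $\lambda$, so the maximum and minimum can be exchanged (Sion, 1958). For $q\notin S_\ell$ this gives
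$$\max_w\Gamma(w,\mu_q,h)=\min_{\lambda\in\mathcal K(h)}\max_m\frac{(\mu_{q,m}-\lambda_m)^2}{c_m}=\rho_{q,\ell}^2 . \tag{9}$$
Since $H$ is convex and $H(\mathbf 1)<h$, taking convex combinations with $\mathbf 1$ shows that $\mathcal K(\cdot)$ is Hausdorff continuous at $h$. Hence $\Gamma(w,\cdot,\cdot)$ is continuous at $(\mu_q,h)$, uniformly in $w$.

Let $\mathcal T$ be the event that $|U_i(n)|\le\eta n$ for all $i$ and all $n_1\le n\le n_2$, where $\eta>0$ is a small constant. Then $\mathbb P(\mathcal T^c)\le2Dn_2e^{-\eta^2n_1/2}=O(g^{-2})$.

Fix a small $\varepsilon>0$. If $\eta$ is small enough, then on $\mathcal T$ step (i) selects $S_\ell$, step (ii) passes, and $\widehat h$ is as close to $h$ as required. By (9) and continuity, the left side of (3) at any step $s\le c_{\min}n_2$ is then at least $s(\rho_{q,\ell}^2-\varepsilon)$.

So $q$ is dismissed at some step $s\le1+\beta/(\rho_{q,\ell}^2-\varepsilon)=O(g)$. The cost spent on $q$ is at most $s+Mc_{\max}(n_1+1)$. Sum over $q\notin S_\ell$, use (1), and take $\varepsilon$ small. ∎

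**Lemma 4 (Budget coupling).** *Suppose the first $\ell$ listed arms form a set $S\subseteq\mathcal G$, and screening spends $E$ outside $S$. On $\mathcal D$, if $W_S(a)+E\le B$, then $S\subseteq\widehat S$. This also holds for an adaptively chosen list.*

*Proof.* Consider the scan with no budget and no exits. By Lemma 1(a), it reuses every screening observation of $S$. It therefore completes the $\ell$th arm at total cost $C=W_S(a)+E\le B$.

By Lemma 1(b), that arm's alarm rings at cost $C-\Theta(g^3)\le B-g^2$. Earlier alarms ring at cost at most $C-\Omega(L)<B-g^4$. So the actual algorithm takes neither exit before the $\ell$th alarm.

If this alarm triggers the deadline exit, the arm is completed at cost $C\le B$ and $S$ is returned. Otherwise $C\le B-g^4+O(g^3)\le B-g^2$, so the scan completes all of $S$. A later deadline exit then returns $S$ among the complete arms. A confirmation exit starts with at least $g^2$ budget left and treats $S$ first, which costs $O(g)$ by Lemma 1(c). ∎

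*Proof of Theorem 1.* If $B/L<T_\ell-c_{\min}/4$, then $F_\ell(B)=e^{-\Omega(L)}$ and there is nothing to prove. Otherwise, Lemma 3(a) shows that on $\mathcal E$ the list begins with $S_\ell$. Put $W=W_{S_\ell}(a)$.

If $B/L>T_\ell+c_{\min}/4$, then $W+E_0\le B$ on $\mathcal D$. Lemma 4 gives $\mathbb P(S_\ell\subseteq\widehat S)\ge1-O(L^{-1/2})$.

In the remaining case, fix $\gamma>0$. On $\mathcal D\cap\mathcal E$, the set $S_\ell$ is returned if $W\le B-E_0$. It is also returned if $\mathcal T$ holds and $W\le B-(\kappa_\ell+\gamma)g$. Hence
$$\mathbb P(S_\ell\subseteq\widehat S)\ge\mathbb P\big(W\le B-(\kappa_\ell+\gamma)g\big)-\mathbb P(\mathcal T^c,\ B-E_0<W\le B)-O(L^{-1/2}).$$
Since $n_2\le n_0$, we have $\mathcal T\in\mathcal H_i$ for every $i$. Lemma 2(b) therefore bounds the middle term by $O(L^{-1/2})$.

The function $F_\ell$ is Lipschitz with constant $(2\pi V_\ell L)^{-1/2}$. By Lemma 2(a) and (1), the first term is at least
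$$F_\ell(B-\kappa_\ell g)-\frac{\gamma g+O(\log g)}{\sqrt{2\pi V_\ell L}} .$$
Since $\gamma$ is arbitrary, the first claim follows. For the second, apply Lemma 4 with $E=0$, then Lemma 2(a) and (1). ∎

### A.3 Proof of Theorem 2

The next lemma sharpens Lemma 6 of Xue et al., replacing a deterministic sample requirement by a passage time.

**Lemma 5 (Necessary evidence).** *For any instance and any $\pi\in\Pi_\delta(B)$, there is an event $\mathcal R\subseteq\mathcal D$ with $\mathbb P(\mathcal R^c)=O(L^{-1/2})$, uniformly in $\pi$ and $B$, with the following properties. On $\mathcal R$, all returned arms are good, and each of their pairs $i$ is drawn at least $\tau_i(\Lambda)$ times. In particular, for every $S\subseteq\widehat S$,*
$$W_S(\Lambda)+(\text{cost spent outside }S)\le B. \tag{10}$$

*Proof.* Fix a pair $i$ of a good arm $q$, and let $N$ be its final count. Let $\mathbb P_0$ be the law obtained by changing $\mu_i$ to $\xi_i$. The number of draws is bounded, so the probability of returning $q$ is continuous in $\mu_i$. Letting $\mu_i\uparrow\xi_i$ in the reliability constraint gives $\mathbb P_0(q\in\widehat S)\le\delta$.

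The log-likelihood ratio of the transcript under $\mathbb P_\mu$ against $\mathbb P_0$ is $\Delta_iR_i(N)-N\Delta_i^2/2$. If $N<\tau_i(\Lambda)$, it is at most $\Delta_i\sqrt{2\Lambda N}-N\Delta_i^2/2\le\Lambda$. Therefore
$$\mathbb P_\mu\big(q\in\widehat S,\ N<\tau_i(\Lambda)\big)\le e^\Lambda\delta=L^{-1/2}.$$
Take a union bound over these events, $\mathcal D^c$ and $\{\widehat S\not\subseteq\mathcal G\}$. ∎

*Proof of Theorem 2(a).* Write $S=S_\ell$ and $W=W_S(\Lambda)$. By Lemma 1(a) and regularity, on $\mathcal D$ every set $S'$ of $\ell$ good arms has $W_{S'}(\Lambda)\ge W$. So on $\mathcal R$, the event $|\widehat S|\ge\ell$ implies $W\le B$. Apply Lemma 2(a). ∎

*Proof of Theorem 2(b).* It suffices to prove the bound along an arbitrary sequence of budgets, and we may pass to subsequences. If $|B-T_\ell L|/\sqrt L\to\infty$, then $F_\ell(B)-F_\ell(B-\kappa_\ell g)=o(g/\sqrt L)$ and part (a) suffices. Assume from now on that $B=T_\ell L+O(\sqrt L)$.

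Fix $\gamma\in(0,1)$, and put $\rho_q=(1+\gamma)\rho_{q,\ell}$ for $q\notin S$. Let $t_0$ be the first round by which every pair of $S$ has $n_0$ draws, with $t_0=\infty$ if the learner stops earlier. Define
$$A_q=\{t_0<\infty,\ \text{the cost spent on }q\text{ by round }t_0\text{ is at most }(1-\gamma)g/\rho_q^2\}.$$
We first show that $\mathbb P_\mu(A_q,\ W>B)\to0$.

*Step 1: an alternative instance.* The vector in the definition of $\rho_{q,\ell}$ has $H$-value $h_{(\ell)}>H(\mathbf 1)$, so one of its coordinates is below $1$. Increase that coordinate slightly. Then decrease any coordinates equal to $1$ by a much smaller amount. With $h_{(0)}=0$, this gives a vector $\lambda_q\in(0,1)^M$ such that
$$|\lambda_{q,m}-\mu_{q,m}|\le\rho_q\sqrt{c_m},\qquad \max\{h_{(\ell-1)},\,h_{(\ell)}-c_{\min}/8\}<H(\lambda_q)<h_{(\ell)} .$$
Let $\lambda$ be $\mu$ with row $q$ replaced by $\lambda_q$. This instance is regular, and
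$$T_\ell-c_{\min}/8<T_\ell(\lambda)<T_\ell<T_{\ell+1}(\lambda).$$

*Step 2: the learner's behaviour under $\lambda$.* Theorem 1 gives $\mathrm{OPT}_\delta(B;\lambda)\ge\ell-O(\log g/\sqrt L)$, and part (a) gives $\mathbb P_\lambda(|\widehat S|>\ell)=O(L^{-1/2})$. Also,
$$\mathbb E_\lambda|\widehat S|\le\ell-\mathbb P_\lambda(|\widehat S|<\ell)+Q\,\mathbb P_\lambda(|\widehat S|>\ell).$$
Efficiency therefore implies $\mathbb P_\lambda(|\widehat S|<\ell)\le L^{-1/2+o(1)}$.

Work on the event $\mathcal R$ for $\lambda$, and suppose $t_0<\infty$ and $|\widehat S|\ge\ell$. An $\ell$-subset of $\widehat S$ other than $S$ would omit an arm of $S$, on which at least $c_{\min}n_0$ has been spent. Then (10) and Lemma 1(a) would give
$$B\ge\big(T_\ell-c_{\min}/8+c_{\min}/4-o(1)\big)L,$$
which is false. So $S\subseteq\widehat S$, and (10) gives $W\le B$. We conclude that
$$\mathbb P_\lambda(t_0<\infty,\ W>B)\le L^{-1/2+o(1)}. \tag{11}$$

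*Step 3: change of measure.* Condition on the randomization and on all streams outside arm $q$. These have the same law under $\mu$ and $\lambda$, and they determine $W$. Let $N_{q,m}$ be the counts at round $t_0$, or at termination if that is earlier. The log-likelihood ratio of $\mu$ against $\lambda$ at that time is $Z+\Sigma/2$, where
$$Z=\sum_m(\mu_{q,m}-\lambda_{q,m})U_{q,m}(N_{q,m}),\qquad \Sigma=\sum_mN_{q,m}(\mu_{q,m}-\lambda_{q,m})^2 .$$
On $A_q$ we have $\Sigma\le\rho_q^2\sum_mc_mN_{q,m}\le(1-\gamma)g$.

Optional stopping gives $\mathbb E_\mu e^{\theta Z-\theta^2\Sigma/2}=1$. Taking $\theta=\gamma/4$ yields $\mathbb P_\mu(Z>\gamma g/4,\ \Sigma\le g)\le L^{-\gamma^2/32}$. On the rest of $A_q$, the likelihood ratio is at most $L^{1/2-\gamma/4}$. By (11),
$$\mathbb P_\mu(A_q,\ W>B)\le L^{-\gamma^2/32}+L^{-\gamma/4+o(1)}\to0 .$$

*Step 4: the loss of coverage.* Split $A_q$ into events $A_{q,i}$ according to the pair $i\in S\times[M]$ drawn in round $t_0$. That draw is the $n_0$th draw of $i$, so $A_{q,i}\in\mathcal H_i$. Lemma 2(c) gives $\mathbb P_\mu(A_{q,i})\to0$. Put $\kappa'=(1-\gamma)\kappa_\ell/(1+\gamma)^2$. Lemma 2(b) now gives
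$$\mathbb P_\mu(A_q,\ B-\kappa'g<W\le B)=o(g/\sqrt L). \tag{12}$$

Under $\mu$, on $\mathcal R\cap\{|\widehat S|\ge\ell\}$, inequality (10) and Lemma 1(a) force $S\subseteq\widehat S$. Hence $W\le B$. Also $t_0<\infty$, because $\tau_i(\Lambda)>n_0$ for every pair of $S$. If no $A_q$ occurs, at least $\kappa'g$ is spent outside $S$, so $W\le B-\kappa'g$. By (12) and Lemma 2(a),
$$\mathbb P_\mu(|\widehat S|\ge\ell)\le F_\ell(B-\kappa'g)+o(g/\sqrt L).$$
Let $\gamma\downarrow0$ and use the Lipschitz bound on $F_\ell$. ∎

### A.4 Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* We have $\mathbb E|\widehat S|=\sum_{\ell\ge1}\mathbb P(|\widehat S|\ge\ell)$, and the terms with $\ell>G$ total at most $Q\delta$. The formula for $\mathrm{OPT}$ follows from Theorem 2(a), Proposition 1 and the second claim of Theorem 1.

The first claim of Theorem 1 then bounds the regret of DA-GAI above by
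$$\sup_{B>0}\sum_{\ell=1}^G\big(F_\ell(B)-F_\ell(B-\kappa_\ell g)\big)+o(g/\sqrt L).$$
Theorem 2(b) bounds the regret of every efficient learner below by the same expression.

The $\ell$th summand has supremum $(\kappa_\ell/\sqrt{2\pi V_\ell}+o(1))g/\sqrt L$. It is exponentially small unless $|B/L-T_\ell|\le c_{\min}/2$, and these ranges are disjoint. So the expression equals $(C^*+o(1))g/\sqrt L$. When $G=0$, the regret is at most $Q\delta$. Hence DA-GAI is efficient, and both bounds apply to it. ∎

*Proof of Proposition 2.* We use two facts from Xue et al. By their Proposition 1, BMA-GAI belongs to $\Pi_\delta(B)$. By their Lemmas 1 and 4, if the cost after $t\ge16(D+1)^2$ draws is at most $B-c_{\max}$, then every uncertified arm has at least $\sqrt t/(3D)$ draws of each attribute.

Take $B=T_1L$. On $\mathcal R$, inequality (10) gives $\widehat S\subseteq S_1$, so an arm outside $S_1$ is never certified. BMA-GAI then runs until no draw is affordable. Taking $t=\lfloor B/c_{\max}\rfloor-1$ shows that it spends at least $d\sqrt L$ outside $S_1$, for a constant $d>0$. By (10) and Lemma 2(a),
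$$\limsup_{\delta\downarrow0}\mathbb E|\widehat S|\le\Phi(-d/\sqrt{V_1})<\tfrac12=\lim_{\delta\downarrow0}\mathrm{OPT}_\delta(T_1L;\mu).\qquad∎$$

### A.5 Proof of Theorem 3

Put $n_3=\lfloor L^{2/3}\rfloor$. For $q\in\mathcal G$, the variable
$$-\frac1{\sqrt L}\sum_m\frac{2c_m}{\Delta_{q,m}}\big(U_{q,m}(n^*_{q,m})-U_{q,m}(n_3)\big)$$
is centred Gaussian with variance $v_q+O(L^{-1/3})$. Let $\zeta_q$ be its rescaling to variance $v_q$. These variables are independent of each other and of the first $n_3$ observations of every stream. By Lemma 1(a), uniformly on $\mathcal D$,
$$W_S(y)=h_SL+\sqrt L\Big(\sum_{q\in S}\zeta_q+o(1)\Big)\qquad\text{for all }S\subseteq\mathcal G. \tag{13}$$
By induction, each $\psi_k(\cdot,I)$ is nondecreasing with values in $[0,1]$, and it is continuous for $k\ge1$. So $\Psi_\ell$ is continuous.

*Part (a), upper bound.* Fix any $\pi\in\Pi_\delta(B)$. An arm of $I^=$ is *opened* when $\pi$ first requests an observation of index above $n_3$ from one of its streams. Let $q_1,\dots,q_r$ be the first $r$ arms opened. If there are fewer, complete the sequence with the smallest unused indices in $I^=$.

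Let $\mathcal F_0$ be generated by the randomization, all streams of arms outside $I^=$, and the first $n_3$ observations of the remaining streams. Obtain $\mathcal F_k$ from $\mathcal F_{k-1}$ by revealing all streams of $q_k$. Then $q_k$ is $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, the variable $\zeta_{q_k}$ has law $\mathcal N(0,v_{q_k})$. Backward induction in (4) gives, for every $x'$,
$$\mathbb P\Big(\sum_{q\in I^-}\zeta_q+\sum_{k\le r}\zeta_{q_k}\le x'\Big)\le\Psi_\ell(x'). \tag{14}$$

On $\mathcal R$, inequality (10) and Lemma 1(a) show that $|\widehat S|\le\ell$. If equality holds, then $h_{\widehat S}=T_\ell$. So $\widehat S$ consists of $I^-$ and $r$ arms of $I^=$, and those $r$ arms have been opened. The cost spent outside $\widehat S$ is $O(\sqrt{Lg})<c_{\min}n_3$, so no other arm has been opened.

Thus $\widehat S=I^-\cup\{q_1,\dots,q_r\}$. By (10) and (13), the sum in (14) is at most $x+o(1)$. Hence $\mathbb E|\widehat S|\le\ell-1+\Psi_\ell(x)+o(1)$, uniformly in $\pi$.

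*Part (a), lower bound.* Run Algorithm 1 without screening, and scan $I^-$ first. Completing arm $q$ reveals $\zeta_q'=(W_{\{q\}}(a)-h_qL)/\sqrt L$. Choose the next $r$ arms by the maximizers in (4), evaluated at $(B-T_\ell L)/\sqrt L$ minus the sum of the $\zeta'_q$ revealed so far. This policy is in $\Pi_\delta(B)$ by Proposition 1.

The $\zeta_q'$ are independent. By Lemma 2(a), each is within Kolmogorov distance $o(1)$ of $\zeta_q$. Since every $\psi_k$ is monotone and bounded, replacing $\zeta_q$ by $\zeta_q'$ changes each expectation in the recursion by $o(1)$, uniformly in its argument.

So the first $\ell$ arms have total cost at most $B$ with probability at least $\Psi_\ell(x)-o(1)$. The first $\ell-1$ arms have total cost at most $B$ on $\mathcal D$. Lemma 4 completes the proof of (a).

*Part (b).* Pass to a subsequence on which $K$ is constant. By Lemma 2(a), with probability tending to one, every set $S$ of $K+1$ good arms has $W_S(\Lambda)>B$. By Lemma 5, $\mathbb P(|\widehat S|>K)\to0$ uniformly over $\Pi_\delta(B)$.

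If $K\ge1$, Lemma 3(a) shows that on $\mathcal E$ the first $K$ arms listed by DA-GAI have total complexity $T_K$. With probability tending to one, every such set $S$ has $W_S(a)+E_0\le B$. Lemma 4 and Proposition 1 give the claim.

*Part (c).* By (b) and a subsequence argument, it suffices to treat budgets as in (a). Under the hypothesis, all sets of $\ell$ good arms with total complexity $T_\ell$ have the same dispersion $V$. So $\Psi_\ell(x)=\Phi(x/\sqrt V)$.

The list of DA-GAI and the event $\mathcal E$ depend only on the first $n_2\le n_3$ observations of each stream. They are therefore independent of the $\zeta_q$. By Lemma 3(a), (13) and Lemma 4, DA-GAI returns at least $\ell$ arms with probability at least $\Phi(x/\sqrt V)-o(1)$. It returns at least $\ell-1$ arms with probability tending to one. This matches (a).

*Part (d).* Let $w_1$ be the uniform probability vector on $[M]$, and let $w_2$ be a nonuniform one with positive entries. Define $\mu(\theta)$ by
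$$\Delta_{q,m}=\sqrt{2c_m/(\theta w_{q,m})},\qquad q=1,2,$$
with all other arms bad and fixed. This is an instance for all $\theta\ge\theta_0$, if $\theta_0$ is large enough. It has $h_1=h_2=\theta$ and $v_1<v_2$.

For $\ell=1$ and $B=\theta L+x\sqrt L$, the upper-bound argument in (a) gives
$$\mathbb E|\widehat S|\le\sum_{q=1}^2\mathbb P(q_1=q)\,\Phi(x/\sqrt{v_q})+o(1),$$
whereas $\mathrm{OPT}\to\max_q\Phi(x/\sqrt{v_q})$. The unique maximizer is arm 1 for $x=1$ and arm 2 for $x=-1$.

Suppose a learner has vanishing regret on every $\mu(\theta)$. Under $\mu(\theta)$, let $p^+_\delta(\theta)$ be the probability that $q_1=1$ at budget $\theta L+\sqrt L$. Let $p^-_\delta(\theta)$ be the probability that $q_1=2$ at budget $\theta L-\sqrt L$. Both must tend to one for every $\theta\ge\theta_0$.

For $\theta'=\theta+2/\sqrt L$, the budgets $\theta L+\sqrt L$ and $\theta'L-\sqrt L$ coincide, so the learner uses the same policy. The arm $q_1$ is $\mathcal F_0$-measurable. On $\mathcal F_0$, the Kullback–Leibler divergence between the laws under $\mu(\theta)$ and $\mu(\theta')$ is $O(n_3/L)=o(1)$, uniformly for $\theta\in[\theta_0,\theta_0+1]$. Pinsker's inequality gives
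$$p_\delta^+(\theta)+p_\delta^-(\theta+2/\sqrt L)\le1+o(1).$$
Integrate over $[\theta_0,\theta_0+1]$. Removing the shift changes the second integral by at most $2/\sqrt L$. Bounded convergence then gives $2\le1$, a contradiction. ∎
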